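\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}[section]
\newtcolorbox{tldr}{colback=blue!10,colframe=blue!50}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Image}{Im}
\DeclareMathOperator{\Var}{Var}

\title{Linear or Nowhere Linear:\\ A Short Proof of the Capacity Threshold for Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
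Whether a classifier represents the latent variables of its data linearly depends on its width. Zhou and Klindt located the threshold for log-linear posteriors: an optimal encoder is \textit{linear} in the latents, up to a part that the readout ignores, once its width reaches the rank of the true weight matrix, and it is generically \textit{nonlinear} below that rank. We give a short proof of both halves. The first takes one multiplication by a pseudoinverse. The second takes one directional derivative of the first-order optimality condition. The shorter argument also gives more. It needs no hypothesis on the kernel of the encoder, it makes ``generic'' an explicit condition on the data (the pairwise sums of the class weight vectors are distinct), and it shows that an optimal narrow encoder is not affine on any open ball in the support. The accompanying theorems on axis-aligned neurons and compressed sensing follow in a few lines each.
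\end{abstract}

\section{Introduction}\label{sec:intro}

Linear probes and sparse autoencoders presuppose that a network stores the latent variables of its inputs linearly. \citet{zhou2026} asked when cross-entropy training guarantees this. Their answer compares the number $m$ of neurons with the rank $n'$ of the true weight matrix. For $m\ge n'$, the part of an optimal representation that reaches the classifier is linear in the latents. For $m<n'$, an optimal representation is generically nonlinear. We regard this \textit{capacity threshold} (their Theorems 4.1 and 4.2) as the main theorem of that paper. Its other two theorems build on the first half to recover individual latents.

The original proof of the first half passes to pairwise log-ratios, selects a basis of readout differences, and then treats the dimension, the rank and the residual separately. The proof of the second half is longer. It perturbs the encoder by a bump function, restricts to the kernel of the encoder, and moves along a generic line there to conclude that the prediction is uniform. It then builds a better predictor from a truncated singular value decomposition (SVD) of a moment matrix.

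Three observations remove most of this work. First, the matrix in the linear half can be written down at once, and it and the true weight matrix are left multiples of each other. This settles the rank and the kernel together. Second, the derivative of the optimality condition, in any direction that the encoder ignores, is a sum over \textit{pairs} of classes whose terms cannot cancel. This forces the readout of a linear optimum to be zero. Third, that conclusion refutes itself: if a zero readout is optimal, then so is the zero encoder with an arbitrary readout.

\paragraph{Contributions.} \textbf{1.} We prove linear identifiability with an explicit matrix and no auxiliary lemmas (Theorem~\ref{thm:linear}). \textbf{2.} We give a new and shorter proof of non-identifiability, with an explicit generic condition and a stronger conclusion (Theorem~\ref{thm:nonlinear}). This is the principal simplification. \textbf{3.} We deduce the axis-alignment and compressed sensing theorems (Theorems~\ref{thm:axis} and~\ref{thm:cs}), so that all four theorems of \citep{zhou2026} are proved here without using any result of that paper.

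\section{Related Work}

\paragraph{Linear Identifiability.}
Matching the logits of two models and inverting the readout is a standard idea in nonlinear ICA and in the study of softmax models \citep{hyvarinen2016,khemakhem2020,roeder2021,reizinger2025}. In its usual form, the argument picks a pivot class and inverts a square matrix of readout differences, which requires equal dimensions and a diversity condition. \citet{marconato2025} removed both requirements by analyzing the product of the projectors onto the spans of the embeddings and of the readout differences. Their theorem is the closest predecessor of the linear half. Centering the readout also appears in \citet{nielsen2026}. Our proof of this half rests on the same idea as these works, but needs no pivot class, no selection of readout differences and no analysis of a product of projectors.

\paragraph{Bottlenecks and Exponential Families.}
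Fitting a narrow softmax model is a form of exponential family PCA \citep{collins2001}. It is classical that the first-order condition matches means, and that the derivative of a mean is a covariance \citep{barndorff1978}. Writing a covariance as a sum over pairs is the familiar identity behind Chebyshev's sum inequality, and sets with distinct pairwise sums are known as weak Sidon sets. The only earlier argument we know for the nonlinear half is that of \citet{zhou2026}. From it we keep the plan of combining pointwise stationarity with the linear independence of exponentials. What we add is the passage to pairs of classes and the closing argument with the zero encoder.

\paragraph{Non-negativity and Sparsity.}
That non-negativity, fixed variance and minimal energy together favor one factor per neuron is due to \citet{whittington2023}. Our proof of axis alignment is the calculation of \citep{zhou2026} for exponential latents, carried out one neuron at a time. The spark criterion for uniqueness of sparse solutions is due to \citet{donoho2003}.

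\section{Data Generating Processes}\label{sec:dgp}

We work in the model of \citep{zhou2026}. A latent vector $Z$ takes values in $\mathcal Z\subseteq\R^n$ and has support $S\subseteq\mathcal Z$. The learner sees $g(Z)$ for an invertible map $g$ and applies an encoder $f$, so its representation is $h=f\circ g:\mathcal Z\to\R^m$. The true and learned distributions over the labels $1,\dots,K$ are
\[
 p(z)=\softmax(W^*z),\qquad q(z)=\softmax(Uh(z)),
\]
where $W^*\in\R^{K\times n}$ has rows $w_y$ and the readout $U\in\R^{K\times m}$ has rows $u_y$. Subtracting the mean row from either matrix changes no probability, so we take both to be \textit{centered}: $\sum_yw_y=0$ and $\sum_yu_y=0$. Put $n'=\rank(W^*)$. A \textit{minimizer} is a pair $(h,U)$, with $h$ continuous, that globally minimizes
\[
 \Loss(h,U)=-\E\sum_y p_y(Z)\log q_y(Z).
\]
Supplement~\ref{app:assum} collects these conventions.

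We write $\N(M)$ for the kernel of a matrix $M$, and $P_U$ for the orthogonal projector onto the row space of $U$. The pseudoinverse $U^+$ inverts $U$ on that row space, so that $U^+U=P_U$.

\subsection{Generative Setting}\label{sec:gen}
Here $\mathcal Z=\R_+^n$ and the label $Y$ is uniform. Given $Y=y$, the coordinates $Z_i$ are independent exponentials with rates $\lambda_i(y)>0$, and $\prod_i\lambda_i(y)$ does not depend on $y$. The posterior is then of the form above, with $w_y$ obtained by centering the vectors $-\lambda(y)$. This setting has $S=\R_+^n$ and assumes $n'=n$.

\subsection{Discriminative Setting}\label{sec:dis}
Here $\mathcal Z=\R^n$, the law of $Z$ is arbitrary, and $W^*=U^*A^*$ with $U^*\in\R^{K\times n'}$ and $A^*\in\R^{n'\times n}$. The \textit{spark} of a matrix is the least number of nonzero entries in a nonzero vector of its kernel, or $\infty$ if there is no such vector.

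\section{Theory}\label{sec:theory}

We state the two halves of the threshold and then their consequences for individual latents. The theorems are numbered as in \citep{zhou2026}.

\subsection{Linear Identifiability}

A wide enough model reproduces the true logits, and these determine everything that the readout can see.

\begin{theorem}[Linear identifiability]\label{thm:linear}
Under Assumption~\ref{ass:general}, suppose that $m\ge n'$ and that $S$ spans $\R^n$. For any minimizer $(h,U)$, the matrix $A=U^+W^*$ satisfies
\[
 UA=W^*,\qquad \N(A)=\N(W^*),\qquad P_Uh(z)=Az\quad(z\in S).
\]
In particular $\rank(A)=n'$, and $h(z)=Az+\nu(z)$ on $S$ with $\nu(z)\in\N(U)$.
\end{theorem}
\noindent See Supplement~\ref{proof:linear} for the proof.

The proof in \citep{zhou2026} takes $S=\mathcal Z$ and uses that this set spans $\R^n$, so it is covered by this statement. Remark~\ref{rem:span} handles supports that do not span.

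\begin{tldr}
\textbf{TL;DR:} At an optimum $Uh(z)=W^*z$. Multiply by $U^+$.
\end{tldr}

\subsection{Non-identifiability below the Threshold}

What should ``generic'' mean when $m<n'$? We use a condition on the true weights alone:
\begin{equation}\label{eq:sidon}
 \text{the vectors } w_y+w_{y'},\quad 1\le y<y'\le K,\quad\text{are distinct.}\tag{$*$}
\end{equation}

\begin{theorem}[Non-identifiability]\label{thm:nonlinear}
Under Assumption~\ref{ass:general}, suppose that $1\le m<n'$, that $S$ has nonempty interior, and that \eqref{eq:sidon} holds. If $(h,U)$ is a minimizer, then $h$ is not affine on any open ball contained in $S$. In particular, no linear encoder is optimal.
\end{theorem}
\noindent See Supplement~\ref{proof:nonlinear} for the proof.

The theorem also applies to $(P_Uh,U)$, which has the same loss as $(h,U)$. It therefore excludes the form $Az+\nu(z)$ of Theorem~\ref{thm:linear} as well.

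Condition \eqref{eq:sidon} is generic at every rank. Write $W^*=U^*A^*$ with $A^*\in\R^{n'\times n}$ of full row rank, so that $U^*$ is centered. An equality between two pair sums reads $c^\top U^*=0$ for one of finitely many nonzero vectors $c$ whose entries sum to zero. So, whatever $A^*$ is, the condition fails only on finitely many proper subspaces of the space of centered matrices $U^*$. It also holds almost surely if the rows, before centering, are drawn independently from atomless laws, since such an equality determines one row from the others. This covers random rate vectors with a fixed product in the generative setting.

\begin{tldr}
\textbf{TL;DR:} A narrow linear encoder misses a direction in which the posterior changes. For generic weights, only a zero readout makes such an encoder stationary, and a zero readout is never optimal.
\end{tldr}

\subsection{From Linear Mixtures to Individual Latents}

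\subsubsection{Path A: Axis Alignment (Generative Setting)}

Define the within-class variance and the energy of a representation by
\[
 \mathcal V(h)=\sum_j\E\,\Var(h_j(Z)\mid Y),\qquad \mathcal R(h)=\E\|h(Z)\|_2^2 .
\]

\begin{theorem}[Axis-aligned neurons]\label{thm:axis}
Under Assumption~\ref{ass:general}, consider the generative setting with $m=n=n'$, and fix $C>0$. Among the pairs that minimize $\Loss$ subject to $h\ge0$ and $\mathcal V(h)=C$, every pair of least energy has $h(z)=DP_\sigma z$, with $D$ positive diagonal and $P_\sigma$ a permutation matrix.
\end{theorem}
\noindent See Supplement~\ref{proof:axis} for the proof.

\begin{tldr}
\textbf{TL;DR:} Within a class, a neuron's mean is an $\ell_1$ norm and its standard deviation is the corresponding $\ell_2$ norm. Mixing latents makes the first exceed the second, which wastes energy.
\end{tldr}

\subsubsection{Path B: Sparse Recovery (Discriminative Setting)}

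\begin{theorem}[Compressed sensing recovery]\label{thm:cs}
Under Assumption~\ref{ass:general}, consider the discriminative setting with $m\ge n'$. Suppose that every $z\in S$ is $k$-sparse and that $\spark(A^*)>2k$. For any minimizer $(h,U)$ there is a matrix $A$ with $P_Uh(z)=Az$ on $S$ and $\N(A)=\N(A^*)$. It has the same spark as $A^*$, and each $z\in S$ is the only $k$-sparse solution $v$ of $Av=P_Uh(z)$.
\end{theorem}
\noindent See Supplement~\ref{proof:cs} for the proof.

\begin{tldr}
\textbf{TL;DR:} Sparse recovery depends only on a kernel, and Theorem~\ref{thm:linear} has already identified it.
\end{tldr}

\subsection{Summary}
\begin{center}\small
\begin{tabular}{p{0.23\linewidth}p{0.36\linewidth}p{0.31\linewidth}}
\toprule
\textbf{Step} & \textbf{Zhou and Klindt \citep{zhou2026}} & \textbf{This paper}\\
\midrule
Linear part & Log-ratios and a basis of differences & $A=U^+W^*$\\
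Rank and kernel & Separate dimension arguments & $A=U^+W^*$ and $W^*=UA$\\
\midrule
Stationarity & Bump function and Taylor expansion & One gradient step\\
Vanishing readout & Generic line in $\N(A)$, assumed to meet the interior of $S$ & One derivative, at any interior point\\
Contradiction & SVD construction and a further derivative computation & Previous step applied to $h=0$\\
\bottomrule
\end{tabular}
\end{center}

\section{Limitations}

\textbf{Population optima.} As in \citep{zhou2026}, the results describe exact global minimizers, and we do not prove that one exists when $m<n'$. In any case, Theorem~\ref{thm:nonlinear} shows that each pair with a linear encoder is strictly beaten by another pair.
\textbf{Unconstrained activations.} Like the original, our proof of Theorem~\ref{thm:nonlinear} perturbs $h$ freely in $\R^m$.
\textbf{Structured labels.} We do not claim that \eqref{eq:sidon} is necessary, but stationarity does not force a zero readout without some such condition. For labels $y\in\{\pm1\}^2$ with $w_y=y$, the pair $h(z)=z_1$, $u_y=y_1$ has $U^\top p(z)=U^\top q(z)=\tanh z_1$, and so is stationary in $h$.

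\section{Discussion}

Each side of the threshold comes from one equation. With enough neurons the optimum matches logits, $Uh(z)=W^*z$, which is a linear equation for $h(z)$. With too few it can only match means, $U^\top q(z)=U^\top p(z)$, and for generic weights and $U\neq0$ no affine encoder does so on an open set. The example above suggests that exceptions are tied to labels that split into independent attributes. We leave open for which of these exceptional weights a linear encoder is globally optimal.

\newpage
\appendix
\section*{Supplement}

\section{Proofs}

\subsection{Assumptions}\label{app:assum}

\begin{assumption}[General assumptions]\label{ass:general}\leavevmode
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item The map $g$ is continuous with continuous inverse, and $f$ may be any continuous map into $\R^m$. Thus $h$ ranges over all continuous maps $\mathcal Z\to\R^m$.
\item The posteriors are $p(z)=\softmax(W^*z)$ and $q(z)=\softmax(Uh(z))$, with $W^*$ and $U$ centered.
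\end{enumerate}
\end{assumption}

These are the conventions under which the proofs in \citep{zhou2026} operate. There, (G1) is used to realize linear and perturbed representations by encoders, and the centering of $U$ is invoked at the end of the proof of linear identifiability. That centering cannot be omitted: $U=[\,W^*\ \mathbf 1\,]$ and $h(z)=(z,\|z\|^2)$ give $q=p$, although $Uh(z)$ is not linear.

\subsection{General Lemmas}

We use without comment that a continuous function which vanishes almost surely vanishes on $S$. Our only lemma is a textbook fact.

\begin{lemma}[Independence of exponentials]\label{lem:exp}
For distinct $v_1,\dots,v_N\in\R^n$, the functions $e^{\langle v_i,z\rangle}$ are linearly independent on every open ball.
\end{lemma}
\begin{proof}
Suppose $\sum_ic_ie^{\langle v_i,z\rangle}=0$ on the ball, and choose $\eta$ with the numbers $\langle v_i,\eta\rangle$ distinct. At any point $z$ of the ball, the derivatives of orders $0,\dots,N-1$ along $\eta$ form an invertible Vandermonde system for the numbers $c_ie^{\langle v_i,z\rangle}$. Hence all $c_i=0$.
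\end{proof}

\subsection{Linear Identifiability}\label{proof:linear}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]\leavevmode

\medskip\noindent\textbf{1. The logits agree.}
Since $m\ge n'$, the map $W^*$ factors through $\R^m$, so some pair achieves $q=p$. By Gibbs' inequality, every minimizer has $q=p$ almost surely, hence on $S$. Softmax is injective on vectors with zero sum, so
\begin{equation}\label{eq:logits}
 Uh(z)=W^*z\qquad(z\in S).
\end{equation}

\noindent\textbf{2. Multiply by $U^+$.}
This gives $P_Uh(z)=Az$ on $S$, so $h(z)-Az\in\N(U)$. Thus $UAz=Uh(z)=W^*z$ on a spanning set, and $UA=W^*$. The equations $A=U^+W^*$ and $W^*=UA$ show that $A$ and $W^*$ have the same kernel, hence the same rank.
\end{proof}

\begin{remark}[Arbitrary supports]\label{rem:span}
If $V=\Span(S)\ne\R^n$, then $UA=W^*$ may be impossible: when $Z\equiv0$, the readout $U=0$ is optimal. The other conclusions survive. By \eqref{eq:logits}, $W^*V$ lies in $\Image(U)$, where $U^+$ is injective. As $m\ge n'$, the restriction of $U^+$ to $W^*V$ extends to an injective linear map $T:\Image(W^*)\to\R^m$. Then $A=TW^*$ satisfies $\N(A)=\N(W^*)$ and $Az=P_Uh(z)$ on $S$, and $UA=W^*$ holds on $V$.
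\end{remark}

\subsection{Non-identifiability}\label{proof:nonlinear}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Suppose that $(h,U)$ is a minimizer and that $h(z)=Az+b$ on an open ball $B\subseteq S$.

\medskip\noindent\textbf{1. The means agree.}
The gradient of the loss at $z$ with respect to the activation $v\in\R^m$ is $U^\top(\softmax(Uv)-p(z))$, which is bounded uniformly in $v$ and $z$. Let $\gamma(z)=U^\top(q(z)-p(z))$ be its value at $v=h(z)$. This is a bounded continuous function, and $\Loss(h,U)\le\Loss(h,0)=\log K$ is finite. Optimality and dominated convergence give
\[
 0=\frac{d}{dt}\Big|_{t=0}\Loss(h+t\gamma,U)=\E\|\gamma(Z)\|_2^2 .
\]
Therefore
\begin{equation}\label{eq:means}
 U^\top p(z)=U^\top q(z)\qquad(z\in S).
\end{equation}

\noindent\textbf{2. The readout is zero.}
Since $\rank(A)\le m<\rank(W^*)$, there is a vector $\xi$ with $A\xi=0$ and $a:=W^*\xi\ne0$. On $B$ the derivatives along $\xi$ are
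\[
 \partial_\xi q=0,\qquad
 \partial_\xi p_y=p_y\Big(a_y-\sum_{y'}p_{y'}a_{y'}\Big)=\sum_{y'}p_yp_{y'}(a_y-a_{y'}).
\]
Differentiating \eqref{eq:means} thus yields
\[
 \sum_{y<y'}p_y(z)\,p_{y'}(z)\,(a_y-a_{y'})\,(u_y-u_{y'})=0\qquad(z\in B).
\]
Up to a positive factor common to all pairs, $p_y(z)p_{y'}(z)$ equals $e^{\langle w_y+w_{y'},z\rangle}$. By \eqref{eq:sidon} and Lemma~\ref{lem:exp}, every term vanishes: $u_y=u_{y'}$ whenever $a_y\ne a_{y'}$. The vector $a$ is nonzero with zero sum, so it is not constant, and any two of its equal entries both differ from a third. Hence all rows of $U$ are equal. As $U$ is centered, $U=0$.

\medskip\noindent\textbf{3. Apply this to the zero encoder.}
We have shown that every minimizer whose encoder is affine on $B$ has zero readout. In particular our minimizer predicts the uniform distribution. So does the zero encoder with any nonzero centered readout $U'$, and such a $U'$ exists because $m\ge1$ and $K\ge2$. Then $(0,U')$ is a minimizer with an affine encoder and a nonzero readout, a contradiction.
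\end{proof}

\begin{remark}[Comparison of hypotheses]
Theorem 4.2 of \citep{zhou2026} also assumes a positive continuous density on the interior of $S$, and that $\N(A)$ meets this interior. For $S=\R^n_+$, the latter leaves out every $A$ with positive entries. We need neither assumption.

Genericity enters the original proof through a vector $\xi\in\N(A)$ for which all entries of $a=W^*\xi$ are distinct. This restricts the candidate encoder as well as the data: whatever $W^*$ is, no such $\xi$ exists if $w_1-w_2$ is a row of $A$. Condition \eqref{eq:sidon} excludes all candidates at once.

If one prefers to assume that such a $\xi$ exists, then \eqref{eq:sidon} can be dropped, and Step 2 is replaced by the one-variable comparison of exponents from \citep{zhou2026}. Fix $z\in B$ and put $c=U^\top q(z)$. For small $t$, equation \eqref{eq:means} at $z+t\xi$ reads $\sum_y(u_y-c)e^{\langle w_y,z\rangle}e^{ta_y}=0$. So every $u_y=c$, and $U=0$. Step 3 still applies, since $\xi$ also lies in the kernel of the zero encoder. Both readings of ``generic'' are therefore covered.
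\end{remark}

\subsection{Permutation Identifiability}

\subsubsection{Axis Alignment (Generative Setting)}\label{proof:axis}

\begin{proof}[Proof of Theorem~\ref{thm:axis}]\leavevmode

\medskip\noindent\textbf{1. The encoder is a non-negative invertible matrix.}
For a suitable $s>0$, the encoder $h_0(z)=sz$ meets both constraints, and with readout $W^*/s$ it has $q=p$. So every constrained minimizer $(h,U)$ is a minimizer, and Theorem~\ref{thm:linear} applies. Since $UA=W^*$ has rank $n=m$, the readout $U$ is injective and $A$ is invertible. Hence $h(z)=Az$ on $\R^n_+$, and the columns $Ae_i=h(e_i)$ are non-negative.

\medskip\noindent\textbf{2. Compare two norms.}
Fix a neuron $j$ and a class $y$, and put $b_i=A_{ji}/\lambda_i(y)\ge0$. Given $Y=y$, the activation $h_j(Z)$ has mean $\|b\|_1$ and variance $\|b\|_2^2$. Therefore
\[
 \E[h_j(Z)^2\mid Y=y]=\|b\|_1^2+\|b\|_2^2\ \ge\ 2\Var(h_j(Z)\mid Y=y),
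\]
with equality exactly when row $j$ of $A$ has at most one nonzero entry. Summing over $j$ and averaging over $y$ gives $\mathcal R(h)\ge2C$, and $h_0$ attains this bound. At least energy, then, every row of $A$ has at most one nonzero entry. A non-negative invertible matrix with this property has the form $DP_\sigma$.
\end{proof}

\subsubsection{Sparse Recovery (Discriminative Setting)}\label{proof:cs}

\begin{proof}[Proof of Theorem~\ref{thm:cs}]
Take $A$ from Theorem~\ref{thm:linear}, or from Remark~\ref{rem:span} if $S$ does not span. The matrix $U^*$ has $n'$ columns and $\rank(U^*A^*)=n'$, so it is injective. Thus $\N(A)=\N(W^*)=\N(A^*)$, and the sparks agree. If $z\in S$ and $v$ is $k$-sparse with $Av=P_Uh(z)=Az$, then $v-z$ is a $2k$-sparse vector in $\N(A^*)$. Hence $v=z$.
\end{proof}

\end{document}
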